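# The Gaussian Gray-Wyner Problem with a Joint Perception Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gray-Wyner problem, two correlated sources are reproduced by two separate decoders. The known rate-distortion-perception result for this network asks each reproduction to be realistic by itself, which does not make the pair realistic. We impose a perception constraint on the pair and determine the entire rate region for bivariate Gaussian memoryless sources under squared error. Common randomness is unlimited, and perception is measured by squared Wasserstein distance or relative entropy. The result covers exact joint realism of whole blocks, and the region is attained by Gaussian test channels with one scalar auxiliary variable and time sharing. More generally, we determine the rates needed to simulate any nondegenerate Gaussian broadcast channel with a Gaussian vector input and two real outputs. This shows that the Cuff-Permuter-Cover inner bound for broadcast coordination is tight for these targets. The converse rests on a new relative entropy inequality, proved by two applications of reverse hypercontractivity. The simulation result does not extend to two-dimensional outputs, where a binary auxiliary variable can outperform every Gaussian one.

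## I. Introduction

Rate-distortion theory [1] judges a reproduction by its distance from the source realization. Blau and Michaeli [2] added a perception constraint, which compares the distribution of the reproduction with that of the source. Coding theorems for the resulting rate-distortion-perception (RDP) function were proved by Theis and Wagner [3] and by Chen *et al.* [4].

The Gray-Wyner network [5] is the basic model for compressing two correlated sources for two users. Each user receives a common message and one private message. For Gaussian sources, the rate-distortion region was evaluated by Yu [6]. Motivated in part by stereo images, Yang, Zhang, Yuan and Zhou [7] added perception constraints to this network. They characterized the region for finite alphabets, with one letter-wise constraint per decoder, and left the Gaussian case for future work. Block-wise constraints, again one per decoder, were later treated for successive refinement [8].

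However, two realistic views need not form a realistic stereo pair. Suppose that two unit-variance Gaussian sources with correlation $\rho$ pass through independent optimal test channels with distortion $D$ and perfect perception. Each output has the correct distribution, but their correlation is $\rho(1-D/2)^2$. It is therefore natural to constrain the *joint* distribution of the reproductions. Such constraints have been studied for successive video frames [9], where a later decoder knows everything that an earlier one does. In the Gray-Wyner network, neither decoder knows the other's output.

A joint constraint couples the two private messages, so the decomposition in [7] into two conditional coding problems is no longer available. The problem becomes one of coordination (see [10] for the relation between realism and coordination). Without the common link, the network is the broadcast network of Cuff, Permuter and Cover, who gave inner and outer bounds that differ in general [11, Theorem 7]. Their inner bound corresponds to the Zhang-Berger scheme for multiple descriptions [12]. Broadcast channel simulation has also been studied with a common message only [13], and with randomness that the encoder shares separately with each decoder [14], [15]. The closest Gaussian converses are those of Ozarow [16] and of Wang and Viswanath [17] for multiple descriptions. There the outputs are coupled only through a central distortion constraint, and no common layer is needed. To our knowledge, neither the Gray-Wyner region under joint perception nor the broadcast coordination region was known for general Gaussian variables with real outputs.

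In this paper, we determine both regions for Gaussian memoryless sources, real-valued outputs and unlimited common randomness. For perfect joint realism and equal normalized distortions, we also give a parametric formula for the optimal rates. The achievability proof uses known tools, and the main contribution is the converse. We show that a certain relative entropy inequality holds for all distributions, at all blocklengths, as soon as it holds for shifts of a Gaussian distribution. The first-order optimality conditions of a finite-dimensional Gaussian problem then give a bound for all codes. Finally, we show that Gaussian auxiliary variables can be suboptimal for coordination when the outputs are two-dimensional.

## II. Problem Formulation and Definitions

### Notation

Logarithms are natural, $[n]:=\{1,\dots,n\}$ and $\mathbb R_+:=[0,\infty)$. We write $|C|$ for a determinant and $\succeq$ for the positive semidefinite order. Let a matrix $C$ and a vector $x$ be indexed by variables $(Z,U,V)$, and let $E$ be a subset of these variables. Then $C_E$ and $x_E$ denote the corresponding principal submatrix and subvector. For $C\succ0$, we put
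$$q_E(x):=x_E^{\mathsf T}(C_E)^{-1}x_E .$$

### A. Problem Formulation

The source $Z^n$ is i.i.d. $\mathcal N(0,\Sigma_Z)$ on $\mathbb R^\ell$, with $\Sigma_Z\succ0$. The two decoders output real sequences $U^n$ and $V^n$. In the RDP problem, $\ell=2$, $Z=(X,Y)$, and $U$ and $V$ are the reproductions of $X$ and $Y$.

All terminals share a random variable $K$ that is independent of the source and takes values in an arbitrary standard Borel space $\mathcal K$. Any private randomness can be included in $K$.

### B. Definitions

**Definition 1.** An $(n,M_0,M_1,M_2)$-code has encoders and decoders
$$f_i:\mathbb R^{\ell n}\times\mathcal K\to[M_i],\quad i=0,1,2,\qquad \phi_j:[M_0]\times[M_j]\times\mathcal K\to\mathbb R^n,\quad j=1,2.$$
The messages are $S_i=f_i(Z^n,K)$, and the outputs are $U^n=\phi_1(S_0,S_1,K)$ and $V^n=\phi_2(S_0,S_2,K)$. The *moment matrix* of the code is $\frac1n\sum_t\mathbb E[\xi_t\xi_t^{\mathsf T}]$, where $\xi_t=(Z_t,U_t,V_t)$.

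Each of the perception measures $d_0,d_1,d_2$ is either the squared Wasserstein distance $W_2^2(P,Q)$ or the relative entropy $D(Q\|P)$, where $P$ is the source distribution. Fix $\mathbf D=(D_1,D_2)\in(0,\infty)^2$ and $\mathbf P=(P_0,P_1,P_2)\in[0,\infty]^3$. A sequence of codes with $n\to\infty$ *has rates* $\mathbf R=(R_0,R_1,R_2)$ if $\limsup\frac1n\log M_i\le R_i$ for each $i$.

**Definition 2.** The region $\mathcal R(\mathbf D,\mathbf P)$ is the closure of the set of rates of code sequences satisfying
$$\limsup\frac1n\sum_t\mathbb E(X_t-U_t)^2\le D_1,\qquad \limsup\frac1n\sum_t\mathbb E(Y_t-V_t)^2\le D_2,$$
$$\frac1n\sum_t d_0(P_{XY},P_{U_tV_t})\le P_0,\quad \frac1n\sum_t d_1(P_X,P_{U_t})\le P_1,\quad \frac1n\sum_t d_2(P_Y,P_{V_t})\le P_2 .$$
The region $\mathcal R_{\rm s}(\mathbf D,\mathbf P)$ is defined in the same way, with the added requirement that the pairs $(U_t,V_t)$, $t\in[n]$, be i.i.d.

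Imposing the perception constraints at every letter, as in [7], gives a region between $\mathcal R_{\rm s}$ and $\mathcal R$. So does imposing them on whole blocks with normalization $1/n$. For $P_0=0$, the definition of $\mathcal R_{\rm s}$ requires $(U^n,V^n)$ to have exactly the distribution of $(X^n,Y^n)$.

**Definition 3.** Let $\ell$ be arbitrary, and let $\Sigma\succ0$ be a covariance matrix of $(Z,U,V)$ whose $Z$-block is $\Sigma_Z$. The *coordination region* $\mathcal C(\Sigma)$ is the closure of the set of rates of code sequences whose moment matrices converge to $\Sigma$. The *simulation region* $\mathcal C_{\rm s}(\Sigma)$ is the closure of the set of rates of code sequences for which the total variation (TV) distance between $P_{Z^nU^nV^n}$ and $\mathcal N(0,\Sigma)^n$ tends to zero.

## III. Main Results

### A. Preliminaries

Define the triangle of weights
$$\Lambda:=\{(\lambda,\mu):\lambda\le1,\ \mu\le1,\ \lambda+\mu\ge1\}.$$
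Let $(Z,U,V)\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. For an auxiliary variable $W$, put
$$\Phi_{\lambda,\mu}(W):=I(Z;W)+\lambda I(Z;U|W)+\mu I(Z;V|W)+\min\{\lambda,\mu\}\,I(U;V|Z,W).\tag{1}$$
Let $F_\Sigma(\lambda,\mu)$ be the infimum of (1) over all *scalar* $W$ that are jointly Gaussian with $(Z,U,V)$ and make the four mutual informations finite. A constant $W$ is allowed. Define
$$\mathcal G(\Sigma):=\{\mathbf R\in\mathbb R_+^3:\ R_0+\lambda R_1+\mu R_2\ge F_\Sigma(\lambda,\mu)\ \text{ for all }(\lambda,\mu)\in\Lambda\}.\tag{2}$$

For the RDP problem, let $\mathcal S(\mathbf D,\mathbf P)$ be the set of $4\times4$ matrices $\Sigma\succ0$ with $Z$-block $\Sigma_Z$ such that $(X,Y,U,V)\sim\mathcal N(0,\Sigma)$ satisfies
$$\mathbb E(X-U)^2\le D_1,\qquad \mathbb E(Y-V)^2\le D_2,$$
$$d_0(P_{XY},P_{UV})\le P_0,\qquad d_1(P_X,P_U)\le P_1,\qquad d_2(P_Y,P_V)\le P_2 .$$

### B. Results and Discussions

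**Theorem 1.** For every nondegenerate bivariate Gaussian source, every $\mathbf D\in(0,\infty)^2$ and every $\mathbf P\in[0,\infty]^3$, with unlimited common randomness,
$$\mathcal R(\mathbf D,\mathbf P)=\mathcal R_{\rm s}(\mathbf D,\mathbf P)=\operatorname{cl}\bigcup_{\Sigma\in\mathcal S(\mathbf D,\mathbf P)}\mathcal G(\Sigma).$$

The last term of (1) has no counterpart in [7]. It is the rate spent on making the two outputs fit each other. Setting $P_0=\infty$ gives the Gaussian version of the problem in [7] with common randomness, and removing all three perception constraints gives the problem solved in [6].

In the symmetric case with perfect joint realism, the optimization can be carried out. Let $X$ and $Y$ have unit variance and correlation $\rho\in[0,1)$. Given $\lambda\in[\frac12,1]$ and $r\in(0,1)$, define $\tau$, angles $\alpha,\beta\in[0,\frac\pi2)$ and $r'\in(0,1)$ by
$$\tau=\min\Big\{\rho,\ \frac{(1-\lambda)r^2}{1-(1-\lambda)r^2}\Big\},\qquad \cos^2\beta=\frac{(1-\rho)(1+\tau)}{(1+\rho)(1-\tau)},$$
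$$\tan\alpha=\lambda r(1+\tau)\tan\beta,\qquad \frac{r'}{1-r'^2}=\frac{1-\rho}{(1+\rho)\cos\alpha\cos\beta}\cdot\frac r{1-r^2}.$$

**Theorem 2.** For this source, fix $D\in(0,2)$ and $\lambda\in[\frac12,1]$. There is an $r\in(0,1)$ such that
$$D=2-(1+\rho)(r\cos\alpha\cos\beta+\sin\alpha\sin\beta)-(1-\rho)r'.\tag{3}$$
For any such $r$, the triple
$$R_0=-\log\cos\alpha,\qquad R_1=R_2=-\tfrac14\log\big[(1-r^2)(1-r'^2)(1-\tau^2)\big]\tag{4}$$
belongs to $\mathcal R((D,D),\mathbf 0)$ and minimizes $R_0+\lambda(R_1+R_2)$ over this region.

For example, take $\lambda=\frac12$ and $r^2\ge2\rho/(1+\rho)$. Then $\tau=\rho$ and $\alpha=\beta=0$, so the least sum rate without a common link is
$$R_1+R_2=-\tfrac12\log\big[(1-r^2)(1-r'^2)\big]+I(X;Y).$$
The first term is the rate at which a single decoder could produce the same pair. For $\rho=\frac12$ and $r^2=\frac23$, we get $D\approx0.495$ and a sum rate of about $0.881$ nats. Perfect realism of each view alone needs only $-\log(1-(1-D/2)^2)\approx0.835$ nats. Thus joint realism has a positive cost even with unlimited common randomness.

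Theorem 1 is derived from the following result, in which the source may have any dimension.

**Theorem 3.** For every $\ell\ge1$, real-valued outputs and every $\Sigma\succ0$, with unlimited common randomness,
$$\mathcal C(\Sigma)=\mathcal C_{\rm s}(\Sigma)=\mathcal G(\Sigma).$$

Section IV-D shows that $\mathcal G(\Sigma)$ is the nonnegative part of the closed convex hull of the following polyhedra, taken over scalar Gaussian $W$:
$$\begin{aligned}
R_0+R_1&\ge I(Z;W,U),\\
R_0+R_2&\ge I(Z;W,V),\\
R_0+R_1+R_2&\ge I(Z;W,U,V)+I(U;V|W),\\
2R_0+R_1+R_2&\ge I(Z;W,U)+I(Z;W,V)+I(U;V|Z,W).
\end{aligned}\tag{5}$$
When $R_0=0$, the third inequality is redundant and the other three form the inner bound of [11, Theorem 7]. Hence that bound is tight for these Gaussian targets, both for matching second moments and for simulation in TV distance.

The converse uses the next theorem. Fix a covariance matrix $C\succ0$ of $(Z,U,V)\in\mathbb R^\ell\times\mathbb R\times\mathbb R$, and let $G=\mathcal N(0,C)^n$. For a distribution $Q$ of $(Z^n,U^n,V^n)$ with $D(Q\|G)<\infty$, write
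$$\mathsf D_E:=D(Q_{E^n}\|G_{E^n}),\qquad \mathsf D_{Z|U}:=\mathsf D_{ZU}-\mathsf D_U,\qquad \mathsf D_{V|ZU}:=\mathsf D_{ZUV}-\mathsf D_{ZU}.$$

**Theorem 4.** Let $0\le a\le1\le k$. The inequality
$$\mathsf D_V\le a\,\mathsf D_Z+k\,\mathsf D_{Z|U}+\mathsf D_{V|ZU}\tag{6}$$
holds for all $n$ and all such $Q$ if and only if
$$q_V\le a\,q_Z+k\,(q_{ZU}-q_U)+(q_{ZUV}-q_{ZU})\quad\text{on }\mathbb R^{\ell+2}.\tag{7}$$

We make two remarks on the method. Firstly, the proof introduces a noisy observation of the source, which is Ozarow's device [16]. For $a=k=1$, this device and the chain rule suffice. A common link leads to $a<1$, and unequal weights on the private links lead to $k>1$. Each of these is handled by one application of Borell's reverse hypercontractivity [18]. That inequality was used for second-order converses in [19], and the passage between entropic and functional forms is standard for Brascamp-Lieb inequalities [20].

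Secondly, Gaussian optimality is often proved by single-letterization followed by a rotation argument [21], a method that is insensitive to the dimensions of the variables. Here the dimension matters.

**Theorem 5.** Let $Z$, $U$ and $V$ all take values in $\mathbb R^2$. There are a covariance matrix $\Sigma\succ0$ and a binary $W$ such that $\Phi_{1/2,1/2}(W)$ is strictly smaller than the infimum of $\Phi_{1/2,1/2}$ over jointly Gaussian auxiliary variables of all dimensions. Consequently, $\mathcal C_{\rm s}(\Sigma)$ is not contained in the closed convex hull of the polyhedra (5) with Gaussian $W$.

Section IV proves achievability for Theorems 1 and 3. Section V proves Theorem 4, and Section VI proves the converses. Theorems 2 and 5 are proved in the appendices.

## IV. Achievability Proof of Theorems 1 and 3

Fix $\Sigma\succ0$. Call a rate triple *good* if there are codes of all blocklengths with these rates such that:

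- $(U^n,V^n)$ has exactly the distribution $\Pi:=\mathcal N(0,\Sigma_{UV})^n$;
- the TV distance in Definition 3 tends to zero.

By time sharing and a diagonal argument, the good triples form a closed convex set. For any $W$ that makes the mutual informations in (1) finite, define
$$\mathbf r(W):=\big(I(Z;W),\,I(Z;U|W),\,I(Z,U;V|W)\big),$$
$$\mathbf r'(W):=\big(I(Z;W),\,I(Z,V;U|W),\,I(Z;V|W)\big).$$
We show that $\mathbf r(W)$ is good. By symmetry, so is $\mathbf r'(W)$. This step does not require $W$ to be Gaussian or the outputs to be scalar.

### A. Coding Scheme

We use the conditional form of the strong functional representation lemma [22]. Suppose that $I:=I(\xi;\eta|\zeta)<\infty$. The lemma gives a variable $K'$ independent of $(\xi,\zeta)$ and a function $\eta'$ of $(\xi,\zeta,K')$ such that $(\xi,\eta',\zeta)$ has the law of $(\xi,\eta,\zeta)$ and
$$H(\eta'|\zeta,K')\le I+\log(I+1)+c_0,$$
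where $c_0$ is a universal constant.

On a sub-block of length $m$, apply the lemma three times with independent seeds. Generate $W^m$ from $Z^m$, then $U^m$ from $Z^m$ given $W^m$, and then $V^m$ from $(Z^m,U^m)$ given $W^m$. Describe $W^m$ on the common link with a prefix code that depends on the seeds. Describe $U^m$ and $V^m$ on the private links with prefix codes that depend on the seeds and on $W^m$. The resulting joint distribution is exactly $\mathcal N(0,\Sigma)^m$, and the expected lengths are at most $m\,\mathbf r(W)+O(\log m)$ nats.

Fix $\delta>0$ and a large $m$. Split $[n]$ into sub-blocks of length $m$ and at most one shorter sub-block, and code them independently. Let $\mathcal E$ be the event that the total length on some link $i$ exceeds $n(r_i(W)+\delta)$. By the law of large numbers, $\epsilon:=\Pr\{\mathcal E\}\to0$. On $\mathcal E$, the encoder sends a flag on the common link, and the decoders output an independent sample from $\Pi$ stored in $K$. This is a fixed-length code with rates $r_i(W)+\delta$.

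### B. Perception Analysis

Let $\Pi'\le\Pi$ be the sub-probability law of the outputs on $\mathcal E^{\rm c}$. The output law of the code is $\Pi'+\epsilon\Pi$. If $\epsilon>0$, we correct it as follows. With probability $\epsilon/(1+\epsilon)$, decided by $K$, the decoders ignore their messages and output a sample from $(\Pi-\Pi')/\epsilon$ stored in $K$. The output law becomes
$$\frac{(\Pi'+\epsilon\Pi)+(\Pi-\Pi')}{1+\epsilon}=\Pi .$$
The outputs differ from those of the exact variable-length scheme with probability at most $2\epsilon$. Letting $\delta\to0$ shows that $\mathbf r(W)$ is good.

### C. Distortion Analysis

Consider codes with the two properties above and TV distances $\epsilon_n\to0$. The $Z$-block and the $UV$-block of the moment matrix are exact. All coordinates are Gaussian and so have bounded fourth moments. A maximal coupling and Hölder's inequality then show that the remaining entries are within $O(\sqrt{\epsilon_n})$ of those of $\Sigma$.

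Thus every good triple lies in $\mathcal C(\Sigma)\cap\mathcal C_{\rm s}(\Sigma)$. If $\Sigma\in\mathcal S(\mathbf D,\mathbf P)$, it also lies in $\mathcal R_{\rm s}(\mathbf D,\mathbf P)$.

### D. Rate Transfer

Define the cone
$$\mathcal T:=\{x\in\mathbb R^3:\ x_0+x_1\ge0,\ x_0+x_2\ge0,\ x_0+x_1+x_2\ge0\}.$$
Suppose that $\mathbf r$ is good, $\mathbf R\in\mathbb R_+^3$ and $\mathbf R-\mathbf r\in\mathcal T$. If $R_0\le r_0$, send a part of the common message of rate $r_0-R_0$ on both private links. Otherwise, move a part of private message $j$ of rate $(r_j-R_j)^+$ to the common link, for $j=1,2$. The inequalities defining $\mathcal T$ show that no link is overloaded. Hence $\mathbf R$ is good.

Let $\mathcal B$ be the convex hull of all $\mathbf r(W)$ and $\mathbf r'(W)$ with scalar Gaussian $W$. The quantity (1) is the smaller of the inner products of $(1,\lambda,\mu)$ with $\mathbf r(W)$ and with $\mathbf r'(W)$. The dual cone of $\mathcal T$ is generated by the vectors $(1,\lambda,\mu)$ with $(\lambda,\mu)\in\Lambda$. The separating hyperplane theorem therefore gives
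$$\mathcal G(\Sigma)=\mathbb R_+^3\cap\operatorname{cl}(\mathcal B+\mathcal T).$$
For $\delta>0$, the point $(\delta,0,0)$ is interior to $\mathcal T$. So for $\mathbf R\in\mathcal G(\Sigma)$, the triple $\mathbf R+(\delta,0,0)$ lies in $\mathcal B+\mathcal T$ and is good. Letting $\delta\to0$ completes the achievability proofs.

Finally, the polyhedron (5) is the sum of $\mathcal T$ and the segment from $\mathbf r(W)$ to $\mathbf r'(W)$. This gives the description of $\mathcal G(\Sigma)$ stated after Theorem 3.

## V. Proof of Theorem 4

For $n=1$ and $Q=\mathcal N(x,C)$, we have $\mathsf D_E=q_E(x)/2$, so (7) is necessary. Now assume (7). We may take $a>0$, since the case $a=0$ follows by letting $a\downarrow0$.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$. For a positive function $h$ and $p\neq0$, put
$$\|h\|_p:=\big(\mathbb E\,h(\zeta)^p\big)^{1/p},\qquad \mathsf O_\varrho h(y):=\mathbb E\,h\big(\varrho y+\sqrt{1-\varrho^2}\,\zeta\big).$$
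Borell's reverse hypercontractivity inequality [18] (see also [23]) states that
$$\|\mathsf O_\varrho h\|_{p'}\ge\|h\|_p\qquad\text{if } p'<p<1\text{ and }\varrho^2\le\frac{1-p}{1-p'}.\tag{8}$$

We also use the Donsker-Varadhan formula $D(Q\|G)=\sup_g\{\mathbb E_Qg-\log\mathbb E_Ge^g\}$, where $g$ ranges over bounded measurable functions. In this section, all variances and independence statements refer to $G$.

### A. Decomposition of $V$

Consider one letter. Define the linear forms
$$\tilde Z:=Z-\mathbb E_G[Z|U],\qquad N:=V-\mathbb E_G[V|Z,U].$$
Let $\tilde C\succ0$ be the covariance matrix of $\tilde Z$. Write $\tilde x$ and $x_N$ for the values of these forms at a point $x$. Then (7) reads
$$\frac{x_V^2}{C_V}\le a\,x_Z^{\mathsf T}C_Z^{-1}x_Z+k\,\tilde x^{\mathsf T}\tilde C^{-1}\tilde x+\frac{x_N^2}{\operatorname{Var}N}.$$

The right side is a squared Euclidean norm of $(x_Z,\tilde x,x_N)\in\mathbb R^{2\ell+1}$. Thus $(x_Z,\tilde x,x_N)\mapsto x_V$ is a well-defined linear functional on a subspace, with squared norm at most $C_V$. Extend it to $\mathbb R^{2\ell+1}$ without increasing its norm. This gives $y_1,y_2\in\mathbb R^\ell$ and $c\in\mathbb R$ such that $V=y_1^{\mathsf T}Z+y_2^{\mathsf T}\tilde Z+cN$ identically, and
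$$\tfrac1a\,y_1^{\mathsf T}C_Zy_1+\tfrac1k\,y_2^{\mathsf T}\tilde Cy_2+c^2\operatorname{Var}N\le C_V .$$

Comparing the coefficients of $V$ gives $c=1$. Put $A:=y_1^{\mathsf T}Z$ and $B:=y_2^{\mathsf T}\tilde Z$. Since $N$ is independent of $(Z,U)$, we obtain
$$V=A+B+N,\qquad \frac{\operatorname{Var}A}a+\frac{\operatorname{Var}B}k\le\operatorname{Var}(A+B).\tag{9}$$
Here $A$ is a function of $Z$, while $B$ is a function of $(Z,U)$ that is independent of $U$.

### B. A Noisy Observation of the Source

Define
$$\nu:=\frac{\operatorname{Var}(A+B)-\operatorname{Var}A-\frac1k\operatorname{Var}B}{1+1/k}\ \ge\ \frac{k/a-k}{k+1}\operatorname{Var}A\ \ge\ 0,\tag{10}$$
where the first inequality follows from (9) and the second from $a\le1$. Enlarge $G$ by an independent variable $N'\sim\mathcal N(0,\nu)$, and set
$$T:=A+N',\qquad L:=B-N',\qquad \omega:=\operatorname{Var}L .$$
Then $T+L=A+B$, and $L$ is independent of $U$. The choice of $\nu$ gives
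$$\operatorname{Var}(T+L)=\operatorname{Var}T+\omega/k.\tag{11}$$

Equivalently, $\operatorname{Cov}(T,L)=-s\omega$ with $s:=(k-1)/(2k)$. Hence $J:=T+sL$ is uncorrelated with $L$, and
$$T=J-sL,\qquad A+B=J+(1-s)L,\qquad L\text{ is independent of }(J,U).\tag{12}$$
We apply these definitions letter by letter to obtain sequences of length $n$.

### C. Three Changes of Measure

For a bounded measurable $g:\mathbb R^n\to\mathbb R$, $b\ne0$ and $t\ge0$, let
$$\mathsf S^b_tg(x):=\tfrac1b\log\mathbb E\exp\big(b\,g(x+\sqrt t\,\zeta)\big).$$
Fix $g$ and define the bounded functions
$$g_1:=\mathsf S^1_{\operatorname{Var}N}\,g,\qquad g_2:=\mathsf S^1_{\omega/k}\,g_1,\qquad g_3:=\mathsf S^{-1/k}_\nu g_2 .$$
By (11), $\operatorname{Var}T+\omega/k+\operatorname{Var}N=C_V$. Therefore
$$\mathbb E_Ge^{g_2(T^n)}=\mathbb E_Ge^{g(V^n)}.\tag{13}$$

*1) From $V$ to $A+B$.* By the definition of $g_1$,
$$\mathbb E_G\big[e^{g(V^n)-g_1(A^n+B^n)}\,\big|\,Z^n,U^n\big]=1 .$$
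The Donsker-Varadhan formula, applied conditionally on $(Z^n,U^n)$, gives
$$\mathbb E_Q\big[g(V^n)-g_1(A^n+B^n)\big]\le\mathsf D_{V|ZU}.\tag{14}$$

*2) From $A+B$ to $A$.* By the definition of $g_3$ and the independence of $N'$,
$$\mathbb E_G\big[e^{(g_1(A^n+B^n)-g_3(A^n))/k}\,\big|\,U^n\big]=\mathbb E_G\big[e^{(g_1(A^n+B^n)-g_2(T^n))/k}\,\big|\,U^n\big].\tag{15}$$
We claim that this is at most one. Condition further on $J^n=x$. By (12), $L^n$ is still distributed as $\sqrt\omega\,\zeta$. Put
$$h(y):=e^{g_1(x+(1-s)\sqrt\omega\,y)},\qquad \varrho:=-\frac s{1-s}=-\frac{k-1}{k+1}.$$
Since $(1-s)^2(1-\varrho^2)=1-2s=1/k$, we have
$$\mathsf O_\varrho h(y)=e^{g_2(x-s\sqrt\omega\,y)} .$$
The conditional expectation is therefore $\mathbb E\big[(h/\mathsf O_\varrho h)(\zeta)^{1/k}\big]$.

If $k=1$, then $\varrho=0$ and this expectation equals one. If $k>1$, let $p=2/(k+1)$ and $p'=-2/(k-1)$. Then
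$$\frac1p+\frac1{|p'|}=k,\qquad \frac{1-p}{1-p'}=\varrho^2 .$$
Hölder's inequality and (8) give
$$\|h/\mathsf O_\varrho h\|_{1/k}\le\frac{\|h\|_p}{\|\mathsf O_\varrho h\|_{p'}}\le1,$$
which proves the claim. The Donsker-Varadhan formula, applied conditionally on $U^n$, now gives
$$\mathbb E_Q\big[g_1(A^n+B^n)-g_3(A^n)\big]\le k\,\mathsf D_{Z|U}.\tag{16}$$

*3) The term in $A$.* Let $f:=e^{-g_2(T^n)/k}$, so that $\mathbb E_G[f|A^n]=e^{-g_3(A^n)/k}$. If $\operatorname{Var}A>0$, then by (10) the squared correlation of $A$ and $T$ is
$$\frac{\operatorname{Var}A}{\operatorname{Var}A+\nu}\le\frac{1+k}{1+k/a}.$$
Hence (8), with $p=-k$ and $p'=-k/a$, gives $\|\mathbb E_G[f|A^n]\|_{-k/a}\ge\|f\|_{-k}$, where the norms are taken under $G$. If $a=1$ or $\operatorname{Var}A=0$, the same bound follows from Jensen's inequality. Taking logarithms,
$$a\log\mathbb E_Ge^{g_3(A^n)/a}\le\log\mathbb E_Ge^{g_2(T^n)}.$$
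Since $A^n$ is a function of $Z^n$, the Donsker-Varadhan formula and (13) yield
$$\mathbb E_Q\,g_3(A^n)\le a\,\mathsf D_Z+\log\mathbb E_Ge^{g(V^n)}.\tag{17}$$

Adding (14), (16) and (17), we obtain
$$\mathbb E_Q\,g(V^n)-\log\mathbb E_Ge^{g(V^n)}\le a\,\mathsf D_Z+k\,\mathsf D_{Z|U}+\mathsf D_{V|ZU}.$$
The supremum of the left side over $g$ is $\mathsf D_V$. This proves (6). ∎

## VI. Converse Proof of Theorems 1 and 3

In Sections VI-A and VI-B, fix $(\lambda,\mu)\in\Lambda$ with $0<\mu\le\lambda$. The case $\lambda<\mu$ follows by exchanging the decoders. Define the coefficients
$$c_Z=1-\lambda,\qquad c_{ZU}=\lambda-\mu,\qquad c_{ZUV}=\mu,\qquad c_U=-\lambda,\qquad c_V=-\mu .$$
Sums over $E$ run over these five sets. For $C\succeq0$, let
$$\Phi(C):=\tfrac12\log\frac{|\Sigma_Z|}{|C_Z|}+\lambda I_C(Z;U)+\mu I_C(Z,U;V)\ \in(-\infty,\infty],$$
where $I_C$ is computed under $\mathcal N(0,C)$. This function is lower semicontinuous, because mutual information is lower semicontinuous under weak convergence.

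For $C\succ0$, define the symmetric matrix $\Psi(C)$ by $x^{\mathsf T}\Psi(C)x=\sum_Ec_Eq_E(x)$. Then
$$\Phi(C)=\tfrac12\log|\Sigma_Z|-\tfrac12\sum_Ec_E\log|C_E|,\qquad \nabla\Phi(C)=-\tfrac12\Psi(C).\tag{18}$$

### A. A Bound for Every Code

**Lemma 1.** Let $C\succ0$ and $\Psi(C)\succeq0$. Every code with a finite moment matrix $\Sigma'$ satisfies
$$\tfrac1n\big(\log M_0+\lambda\log M_1+\mu\log M_2\big)\ge\Phi(C)-\tfrac12\operatorname{tr}\big[\Psi(C)(\Sigma'-C)\big].$$

*Proof.* Add independent $\mathcal N(0,\epsilon)$ noise to every output letter. We keep the names $U^n$, $V^n$ and $\Sigma'$, and let $\epsilon\to0$ at the end. Put $W:=(S_0,K)$. Since $K$ is independent of $Z^n$, data processing gives
$$\log M_0\ge I(Z^n;W),\qquad \log M_1\ge I(Z^n;U^n|W),\qquad \log M_2\ge I(Z^n,U^n;V^n|W).$$

All the differential entropies $h(E^n|W)$ are finite. The second moments bound them from above. The added noise and the bound $h(Z^n|W)\ge h(Z^n)-\log M_0$ bound them from below. Expanding the mutual informations gives
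$$\log M_0+\lambda\log M_1+\mu\log M_2\ge h(Z^n)-\sum_Ec_E\,h(E^n|W).\tag{19}$$

Take $a=(1-\lambda)/\mu$ and $k=\lambda/\mu$. Then $a\le1$ because $\lambda+\mu\ge1$, and $k\ge1$. Condition (7) is exactly $\Psi(C)\succeq0$, and (6) becomes $\sum_Ec_E\mathsf D_E\ge0$. Apply this to $Q=P_{Z^nU^nV^n|W=w}$ and average over $w$. The average of $\mathsf D_E$ is
$$\tfrac n2\log|2\pi e\,C_E|+\tfrac n2\operatorname{tr}\big[C_E^{-1}(\Sigma'_E-C_E)\big]-h(E^n|W).$$
Hence
$$\sum_Ec_E\,h(E^n|W)\le\tfrac n2\sum_Ec_E\log|2\pi e\,C_E|+\tfrac n2\operatorname{tr}\big[\Psi(C)(\Sigma'-C)\big].$$
Substitute this into (19) and use (18). The factors $2\pi e$ cancel because $\sum_Ec_E\dim E=\ell$. ∎

### B. The Gaussian Optimization Problem

Fix $\Sigma\succ0$. A jointly Gaussian $W$ of any dimension has a conditional covariance matrix $C=\operatorname{Cov}(Z,U,V|W)$ with $0\preceq C\preceq\Sigma$, and $\Phi_{\lambda,\mu}(W)=\Phi(C)$. Every such $C$ arises from a $W$ of dimension $\operatorname{rank}(\Sigma-C)$. By lower semicontinuity, $\Phi$ attains a minimum $\bar F$ on this compact set of matrices.

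The choices $W=U$ and $W=V$ give the values
$$F_U:=(1-\mu)I(Z;U)+\mu I(Z;U,V),\qquad F_V:=(1-\lambda)I(Z;V)+\lambda I(Z;U,V).$$
By (1), we always have $\Phi_{\lambda,\mu}(W)\ge(1-\mu)I(Z;W)+\mu I(Z;V,W)$. Therefore
$$\Phi_{\lambda,\mu}(W)\ge F_U\quad\text{if }U\text{ is a function of }W,\tag{20}$$
and the corresponding statement holds for $V$ and $F_V$.

**Lemma 2.** Let $\lambda<1$.

(a) If a minimizer $C$ is positive definite, then $\Psi(C)\succeq0$ and $\Psi(C)(\Sigma-C)=0$.

(b) If no minimizer is positive definite, then $\bar F=\min\{F_U,F_V\}$ and $F_U\ne F_V$.

(c) The minimum is attained by a scalar $W$, so $\bar F=F_\Sigma(\lambda,\mu)$.

*Proof.* (a) The directions $-xx^{\mathsf T}$ and $\Sigma-C$ are feasible at $C$. By (18), $x^{\mathsf T}\Psi(C)x\ge0$ for every $x$, and $\operatorname{tr}[\Psi(C)(\Sigma-C)]\le0$. Both factors in the trace are positive semidefinite, so their product vanishes.

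(b) Let $C$ be a singular minimizer. Since $\Phi(C)<\infty$, we have $C_Z\succ0$. If $C_U$ and $C_V$ were both positive, then
$$I_C(Z;U)+I_C(Z,U;V)=\tfrac12\log\frac{|C_Z|\,C_UC_V}{|C|}=\infty .$$
Thus $U$ or $V$ is a function of $W$, and (20) gives $\bar F=\min\{F_U,F_V\}$.

Suppose that $F_U=F_V$. Let $C'$ and $C''$ be the conditional covariance matrices given $U$ and given $V$, respectively. Their kernels are the $U$-axis and the $V$-axis, so $C^*:=(C'+C'')/2$ is positive definite. In each of $C'$, $C''$ and $C^*$, the covariance of $U$ and $V$ is zero. For such a matrix, the objective equals
$$(1-\lambda)I(Z;W)+(\lambda-\mu)I(Z;U,W)+\mu I(Z;U,V,W).$$
Up to a constant, each mutual information here is $-\frac12\log\det$ of the error covariance of a best linear estimate of $Z$ under $\mathcal N(0,C)$. That error covariance is matrix-concave in $C$, so each term is convex in $C$. Hence $\Phi(C^*)\le\bar F$, and $C^*$ is a positive definite minimizer. This is a contradiction.

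(c) If $W=U$ or $W=V$ is optimal, there is nothing to prove. Otherwise, by (b), there is a minimizer $C\succ0$. Suppose that $\operatorname{rank}(\Sigma-C)\ge2$. By (a), the kernel of $\Psi(C)$ has dimension at least two, so it contains some $x\ne0$ with $x_V=0$. At this $x$,
$$0=(1-\lambda)q_Z+(\lambda-\mu)(q_{ZU}-q_U)+\mu(q_{ZUV}-q_U).$$
Each term is nonnegative, so $x_Z=0$ and $q_{ZUV}=q_U$. The latter equality says that $(x_Z,x_V)$ is $x_U$ times the regression coefficient of $(Z,V)$ on $U$ under $C$. Since $x_U\ne0$, this coefficient is zero.

Thus $U$ is independent of $(Z,V)$ given $W$, and replacing $W$ by $(W,U)$ does not change (1). By (20), $W=U$ is then optimal, which is a contradiction. Hence $\operatorname{rank}(\Sigma-C)\le1$. ∎

### C. Converse for Theorem 3

Consider codes with rates $\mathbf R$ whose moment matrices converge to $\Sigma$. We must show that
$$\psi(\lambda,\mu):=R_0+\lambda R_1+\mu R_2-F_\Sigma(\lambda,\mu)$$
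is nonnegative on $\Lambda$. The function $F_\Sigma$ is an infimum of continuous concave functions, so $\psi$ is convex and lower semicontinuous. A finite convex function on a polytope is also upper semicontinuous [24, Theorem 10.2]. Hence $\psi$ is continuous.

We first identify two sets on which $\psi\ge0$.

- *The edges $\lambda=1$ and $\mu=1$.* The cut-set bounds and the maximum entropy property of the Gaussian distribution give
$$R_0+R_1\ge I(Z;U),\qquad R_0+R_2\ge I(Z;V),\qquad R_0+R_1+R_2\ge I(Z;U,V).$$
Thus the weighted rate is at least $F_U$ when $\lambda=1$, and at least $F_V$ when $\mu=1$. Both values are at least $F_\Sigma$. These two edges contain all three vertices of $\Lambda$.

- *Weights with $\lambda,\mu<1$ and a positive definite minimizer $C$.* By Lemmas 1 and 2, the weighted rate is at least $\Phi(C)=F_\Sigma(\lambda,\mu)$.

Suppose that $\min\psi<0$, and let $e$ be an extreme point of the compact convex set on which the minimum is attained. Then $\psi<0$ on a neighborhood of $e$ in $\Lambda$, so this neighborhood avoids both sets above. By Lemma 2(b) and (c), $F_\Sigma=\min\{F_U,F_V\}$ on this neighborhood, and $F_U\ne F_V$ at $e$. Since $F_U$ and $F_V$ are affine in $(\lambda,\mu)$, the function $\psi$ is affine near $e$.

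As $e$ is not a vertex, it is the midpoint of a short segment in $\Lambda$. An affine function that is minimized at the midpoint of a segment is constant on that segment. This contradicts the extremality of $e$. Hence $\mathcal C(\Sigma)\subseteq\mathcal G(\Sigma)$.

Finally, consider simulation codes with TV distance at most $\epsilon_n$, where $0<\epsilon_n\to0$. Let the decoders clip each output letter to $[-\epsilon_n^{-1/4},\epsilon_n^{-1/4}]$. By a maximal coupling and the Cauchy-Schwarz inequality, the new moment matrix is within $O(\epsilon_n^{1/4})$ of that of the clipped Gaussian target. The latter converges to $\Sigma$. Thus $\mathcal C_{\rm s}(\Sigma)\subseteq\mathcal C(\Sigma)$, and Theorem 3 is proved. ∎

### D. Converse for Theorem 1

Let $P$ be a centered Gaussian source distribution, and let $d$ be either perception measure. Among all $Q$ with second-moment matrix $\Gamma$, the value $d(P,Q)$ is minimized by $\mathcal N(0,\Gamma)$. For relative entropy, this is the maximum entropy property. For $W_2^2$, replace any coupling by the centered Gaussian coupling with the same second moments. Since $d(P,Q)$ is convex and weakly lower semicontinuous in $Q$, the map $\Gamma\mapsto d(P,\mathcal N(0,\Gamma))$ is convex and lower semicontinuous.

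Take codes with rates $\mathbf R$ as in Definition 2. The distortion constraints bound their moment matrices, so a subsequence of these converges to some $\Sigma'\succeq0$. By the preceding paragraph, $\Sigma'$ meets every condition in the definition of $\mathcal S(\mathbf D,\mathbf P)$, except that it may be singular.

Let $Z'$ be an independent copy of $Z$, and let $\Sigma^\circ$ be the covariance matrix of $(Z,\gamma Z+\sqrt{1-\gamma^2}Z')$. For $\gamma<1$ close to one, $\Sigma^\circ\in\mathcal S(\mathbf D,\mathbf P)$. Choose $\mathbf R^\circ\in\mathcal G(\Sigma^\circ)$. For $0<\epsilon<1$, convexity gives
$$\Sigma^\epsilon:=(1-\epsilon)\Sigma'+\epsilon\Sigma^\circ\in\mathcal S(\mathbf D,\mathbf P).$$
Time sharing with the codes of Section IV gives
$$(1-\epsilon)\mathbf R+\epsilon\mathbf R^\circ\in\mathcal C(\Sigma^\epsilon)=\mathcal G(\Sigma^\epsilon).$$
Letting $\epsilon\to0$ proves the converse. ∎

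## VII. Conclusion

We determined the RDP region of the quadratic Gaussian Gray-Wyner problem when the two reproductions must be realistic as a pair and common randomness is unlimited. The same argument gives the coordination and simulation regions for all nondegenerate Gaussian targets with two real outputs. The main step is Theorem 4, which turns the first-order optimality conditions of the Gaussian problem into a converse at every blocklength.

Two questions remain open. The first is how much common randomness exact joint realism requires. The second is the region for vector-valued outputs, where Theorem 5 shows that Gaussian auxiliary variables do not suffice for coordination in general.

## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, 1959.

[2] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," *Proc. ICML*, 2019.

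[3] L. Theis and A. B. Wagner, "A coding theorem for the rate-distortion-perception function," *ICLR Neural Compression Workshop*, 2021.

[4] J. Chen, L. Yu, J. Wang, W. Shi, Y. Ge and W. Tong, "On the rate-distortion-perception function," *IEEE J. Sel. Areas Inf. Theory*, 2022.

[5] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, 1974.

[6] L. Yu, "Gray-Wyner and mutual information regions for doubly symmetric binary sources and Gaussian sources," *IEEE Trans. Inf. Theory*, 2023.

[7] Y. Yang, Y. Zhang, W. Yuan and L. Zhou, "Rate-distortion-perception tradeoff for the Gray-Wyner problem," arXiv:2601.11257, 2026.

[8] Y. Yang, C. Liu, W. Yuan and L. Zhou, "Successive refinement under strong-sense perfect perception," arXiv:2609.14404, 2026.

[9] S. Salehkalaibar, B. Phan, J. Chen, W. Yu and A. Khisti, "On the choice of perception loss function for learned video compression," *Proc. NeurIPS*, 2023.

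[10] Y. Hamdi and D. Gündüz, "Lossy compression, realism, and coordination," arXiv:2608.12222, 2026.

[11] P. Cuff, H. Permuter and T. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, 2010.

[12] Z. Zhang and T. Berger, "New results in binary multiple descriptions," *IEEE Trans. Inf. Theory*, 1987.

[13] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[14] M. X. Cao, N. Ramakrishnan, M. Berta and M. Tomamichel, "Channel simulation: Finite blocklengths and broadcast channels," *IEEE Trans. Inf. Theory*, 2024.

[15] M. A. Managoli and V. M. Prabhakaran, "Broadcast channel synthesis from shared randomness," arXiv:2405.05211, 2024.

[16] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, 1980.

[17] H. Wang and P. Viswanath, "Vector Gaussian multiple description with individual and central receivers," *IEEE Trans. Inf. Theory*, 2007.

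[18] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[19] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2019.

[20] J. Liu, T. A. Courtade, P. Cuff and S. Verdú, "Information-theoretic perspectives on Brascamp-Lieb inequality and its reverse," arXiv:1702.06260, 2017.

[21] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, 2014.

[22] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[23] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, 2013.

[24] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[25] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, 2012.

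## Appendix A: Proof of Theorem 2

*1) Existence of $r$.* The right side of (3) is continuous in $r$. As $r\to0$, both $\alpha$ and $r'$ tend to zero, so it tends to $2$. As $r\to1$, we have $r'\to1$ and $\alpha-\beta\to0$, because either $\beta\to0$ or $\lambda(1+\tau)\to1$. So it tends to $0$, and (3) has a solution.

*2) Achievability.* Use the orthogonal coordinates
$$Z_\pm:=(X\pm Y)/\sqrt2,\qquad \hat Z_\pm:=(U\pm V)/\sqrt2 .$$
Let $C\succ0$ be block diagonal, with the following two blocks:

- $(Z_+,\hat Z_+)$ has standard deviations $\sqrt{1+\rho}\,(\cos\alpha,\cos\beta)$ and correlation $r$;
- $(Z_-,\hat Z_-)$ has both variances equal to $1-\rho$ and correlation $r'$.

Under $C$, the variables $U$ and $V$ have the same variance $C_U=(1-\rho)/(1-\tau)$ and correlation $\tau$. Thus $\operatorname{Var}\hat Z_\pm=(1\pm\tau)C_U$.

Let $w$ equal $\sqrt{1+\rho}\,(\sin\alpha,\sin\beta)$ in the first block and zero in the second, and put $\Sigma:=C+ww^{\mathsf T}$. Under $\Sigma$, both $(X,Y)$ and $(U,V)$ have the source distribution. By symmetry and (3), both distortions equal $D$.

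Take a scalar Gaussian $W$ with conditional covariance matrix $C$. Then $I(Z;W)=-\log\cos\alpha$ and
$$I(Z;U,V|W)+I(U;V|W)=-\tfrac12\log\big[(1-r^2)(1-r'^2)(1-\tau^2)\big].$$
Hence (4) is the midpoint of $\mathbf r(W)$ and $\mathbf r'(W)$. It is achievable, and its weighted rate is $\Phi(C)$ with $\mu=\lambda$.

*3) Converse.* Put $\theta:=1-\lambda$. The matrix $\Psi(C)$ has the same block structure as $C$. In coordinates normalized by the standard deviations under $C$, its first block is
$$\frac1{1-r^2}\begin{pmatrix}1-\theta r^2&-\lambda r\\-\lambda r&\lambda\big(r^2-\tau(1-r^2)\big)\end{pmatrix},\qquad\text{with determinant}\quad\frac{\lambda\big[\theta r^2-\tau(1-\theta r^2)\big]}{1-r^2}.$$
The second block is obtained by replacing $(r,\tau)$ with $(r',-\tau)$. Both blocks have a positive first entry and, by the definition of $\tau$, a nonnegative determinant. Thus $\Psi(C)\succeq0$.

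If $\tau=\rho$, then $w=0$. If $\tau<\rho$, then $1+\tau=1/(1-\theta r^2)$ and the first block is singular. Its kernel then contains $(\tan\alpha,\tan\beta)$, which is $w$ in the normalized coordinates. In both cases, $\Psi(C)(\Sigma-C)=0$.

By the definition of $r'$, the two blocks have the same off-diagonal entry $-\kappa<0$ in the unnormalized coordinates. Consider any code with $P_0=0$. Let $\Sigma'$ be its moment matrix, and let $D'$ be the average of its two distortions. The $XY$-block and the $UV$-block of $\Sigma'$ agree with those of $\Sigma$. Since $Z_+\hat Z_++Z_-\hat Z_-=XU+YV$,
$$\operatorname{tr}\big[\Psi(C)(\Sigma'-C)\big]=\operatorname{tr}\big[\Psi(C)(\Sigma'-\Sigma)\big]=2\kappa(D'-D).$$
As $\limsup D'\le D$, Lemma 1 gives $R_0+\lambda(R_1+R_2)\ge\Phi(C)$. ∎

## Appendix B: Proof of Theorem 5

Set $\lambda=\mu=\frac12$. The definitions of $\Phi$ and $\Psi$, the existence of a minimizer and Lemma 2(a) carry over unchanged to vector outputs. Identify $\mathbb R^2$ with $\mathbb C$. Let $\Sigma^\vartheta$ describe jointly circularly symmetric Gaussian variables of unit variance with
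$$\mathbb E[U\bar Z]=\mathbb E[V\bar Z]=\tfrac1{\sqrt2},\qquad \mathbb E[U\bar V]=\tfrac14e^{i\vartheta}.$$
This covariance matrix is positive definite for small $\vartheta$.

*1) The best Gaussian auxiliary variable is constant.* At $\vartheta=0$, the real and imaginary parts are two independent copies of a real triple. Scale this triple to unit variances, and write $z=x_Z$ and $u_\pm=(x_U\pm x_V)/\sqrt2$. Then
$$2\,x^{\mathsf T}\Psi x=q_Z+q_{ZUV}-q_U-q_V=6z^2-8zu_++3u_+^2+\tfrac13u_-^2 .$$
This form is positive definite, so $\Psi(\Sigma^0)\succ0$.

Apply Theorem 4 with $n=2$, $a=k=1$ and $Q=\mathcal N(0,C)$, where $C\succ0$ is any $6\times6$ matrix. This gives
$$\Phi(C)\ge\Phi(\Sigma^0)+\tfrac12\operatorname{tr}\big[\Psi(\Sigma^0)(\Sigma^0-C)\big].\tag{21}$$
The bound extends to singular $C$ with $\Phi(C)<\infty$. Indeed, adding a little independent noise to $U$ and $V$ makes $C$ positive definite and does not increase $\Phi$.

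Let $C^\vartheta$ minimize $\Phi$ over $0\preceq C\preceq\Sigma^\vartheta$. By lower semicontinuity, every limit point $C$ of $C^\vartheta$ as $\vartheta\to0$ satisfies $C\preceq\Sigma^0$ and $\Phi(C)\le\Phi(\Sigma^0)$. Then (21) forces $C=\Sigma^0$. Hence, for small $\vartheta$, both $C^\vartheta$ and $\Psi(C^\vartheta)$ are positive definite, and Lemma 2(a) gives $C^\vartheta=\Sigma^\vartheta$. Fix such a value of the form $\vartheta=\pi/m$, with $m$ a large integer.

*2) A binary auxiliary variable does better.* We use a Hermite perturbation, as in the method of Abbe and Zheng [25]. For jointly circular Gaussian variables $\xi,\xi'$ of unit variance,
$$\mathbb E[\xi^m|\xi']=\big(\mathbb E[\xi\overline{\xi'}]\big)^m\,\xi'^m .$$
Let $f:=\operatorname{Re}(U^m-V^m)$ and $\eta:=4^{-m}$. Since $e^{im\vartheta}=-1$,
$$\mathbb E[f|Z]=0,\qquad \mathbb E[f|U]=(1+\eta)\operatorname{Re}U^m,\qquad \mathbb E[f|V]=-(1+\eta)\operatorname{Re}V^m .$$
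Since $\mathbb E(\operatorname{Re}U^m)^2=m!/2$, these identities give $\mathbb Ef^2=(1+\eta)\,m!$. Therefore
$$\Omega(f):=\|\mathbb E[f|Z]\|_2^2+\|f\|_2^2-\|\mathbb E[f|U]\|_2^2-\|\mathbb E[f|V]\|_2^2=-\eta(1+\eta)\,m!<0 .$$

The form $\Omega$ is continuous on $L^2$, so $\Omega(\tilde f)<0$ for some bounded $\tilde f$ with mean zero. For small $\epsilon>0$, define $W\in\{-1,1\}$ by
$$\Pr\{W=\pm1\,|\,Z,U,V\}=\tfrac12(1\pm\epsilon\tilde f).$$
For each set $E$ of variables, $I(E;W)=\frac{\epsilon^2}2\|\mathbb E[\tilde f|E]\|_2^2+O(\epsilon^4)$. Hence, for small $\epsilon$,
$$\Phi_{1/2,1/2}(W)-\Phi(\Sigma^\vartheta)=\sum_Ec_E\,I(E;W)=\tfrac{\epsilon^2}4\,\Omega(\tilde f)+O(\epsilon^4)<0 .$$

By Section IV, $\mathbf r(W)\in\mathcal C_{\rm s}(\Sigma^\vartheta)$, and this triple has $R_0+\frac12(R_1+R_2)<\Phi(\Sigma^\vartheta)$. By part 1 and the last inequality of (5), every polyhedron (5) with Gaussian $W$ lies in the half-space $R_0+\frac12(R_1+R_2)\ge\Phi(\Sigma^\vartheta)$. This completes the proof. ∎
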